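\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bigo}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\block}{\textsc{block-greedy}\xspace}
\newcommand{\rep}{\textsc{rep-sampling}\xspace}

\title{Fixed Blocks for Fast Constrained Maximization\\
of Submodular Functions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many selection tasks in machine learning ask to maximize a non-monotone submodular function under side constraints, using few sequential rounds of queries. Quinzan, Dosko\v{c}, G\"obel and Friedrich (2021) stated that poly-logarithmically many rounds suffice for a $(p+\mathcal{O}(\sqrt p))$-approximation under a $p$-system. We give a short, self-contained proof of this guarantee.

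The proof analyzes a threshold greedy algorithm that scans the points in random order, and refreshes marginal values only at fixed, geometrically spaced positions. Moving one point through the order shows that the outdated values cost a factor of $1+\varepsilon$. This observation replaces the batch selection procedures of earlier proofs. It gives the ratio $(1+\varepsilon)(1+\sqrt p)^2$, with worst-case adaptivity and query complexity that do not grow with $p$. A change of algorithm is necessary: we show that the original algorithm can violate the inequality stated for it.
\end{abstract}

\section{Introduction}

Data summarization, subset selection and experimental design are commonly modeled as the maximization of a submodular function. The constraints that arise in these applications often form a $p$-system. For monotone functions, the greedy algorithm gives a $(p+1)$-approximation under such a constraint \citep{FNW78}. For non-monotone functions, \citet{GRST10} obtained a ratio of about $3p$ by repeating the greedy algorithm. \citet{FHK17} improved this to $p+\mathcal O(\sqrt p)$, and \citet{Cui21} to $(1+\sqrt p)^2$.

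These algorithms select one point at a time. Algorithms with low \emph{adaptivity} instead group their queries into few rounds \citep{BS18}. A standard tool is adaptive sequencing \citep{BRS19}: draw a random feasible sequence of good candidates, search for the prefix after which many candidates have ceased to be good, and add that prefix to the solution.

\citet{QDGF21} combine this tool with $m$ repetitions and an unconstrained maximization step, in an algorithm called \rep. Their main theorem states that, for $\varepsilon\in(0,1)$ and $m\ge2$, its output $\Omega^*$ satisfies
\begin{equation}\label{eq:source}
f(\opt)\le m\left(\frac{(1+\varepsilon)(p+1)}{(1-\varepsilon)^2(m-1)}+2\right)\E[f(\Omega^*)].
\end{equation}
The accompanying bounds are $\mathcal O\bigl(\frac{m}{\varepsilon^2}\log\frac{r}{p\varepsilon}\log r\log n\bigr)$ rounds and $n$ times as many queries, for $n$ points and rank $r$.

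\citet{Cui23} point out that the analysis of \rep is flawed. One of its steps bounds an expected marginal value from below by $\delta$ times the probability of exceeding $\delta$, which overlooks negative values. The batched algorithm of \citet[Lemma~5]{Han21} relies on a per-point estimate of the same kind. The simplest valid proof that we know is the one of \citet{Cui23}, whose algorithm \textsc{ParSSP} has ratio close to $(1+\sqrt{p+1})^2$. It keeps the random sequences and the prefix search. To control negative values it adds a second stopping rule and a counter, and it needs a separate bound for the candidates left over when the counter runs out.

\begin{table}[t]
\caption{Guarantees for non-monotone submodular maximization. Here $\varepsilon$ is constant, and factors $1+\mathcal O(\varepsilon)$ are omitted from the ratios. The rows for \rep show the bounds stated by its authors.}
\label{tab:results}
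\centering\footnotesize
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
Algorithm & Approx. & Adaptivity & Query complexity\\
\midrule
\multicolumn{4}{c}{\textbf{$p$-systems}}\\
\block [this work] & $(1+\sqrt p)^2$ & $\mathcal O(\log n\log\frac rp)$ & $\mathcal O(n\log\frac rp)$\\
\textsc{ParSSP} \citep{Cui23} & $(1+\sqrt{p+1})^2$ & $\mathcal O(\sqrt p\log^3n)$ & $\tilde{\mathcal O}(\sqrt p\,n)$\\
 & $(1+\sqrt{p+1})^2$ & $\mathcal O(\sqrt p\log^2n)$ & $\tilde{\mathcal O}(\sqrt p\,n^2)$\\
\rep \citep{QDGF21} & $p+2\sqrt{2(p+1)}+5$ & $\mathcal O(\sqrt p\log n\log\frac rp\log r)$ & $\tilde{\mathcal O}(\sqrt p\,n)$\\
\textsc{RandomMultiGreedy} \citep{Cui21} & $(1+\sqrt p)^2$ & sequential & $\mathcal O(n\log r)$\\
\midrule
\multicolumn{4}{c}{\textbf{$p$-extendible systems}}\\
\block [this work] & $(p+1)^2/p$ & $\mathcal O(\log n\log\frac rp)$ & $\mathcal O(n\log\frac rp)$\\
\rep \citep{QDGF21} & $(p+1)^2/p$ & $\mathcal O(\log n\log^2r)$ & $\mathcal O(n\log n\log^2r)$\\
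\textsc{SampleGreedy} \citep{FHK17} & $(p+1)^2/p$ & $\mathcal O(r)$ & $\mathcal O(nr)$\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Our contribution.}
We prove that \eqref{eq:source} is achievable for all $p$, $m$ and $\varepsilon$, within the stated numbers of rounds and queries. All three bounds improve (see Table~\ref{tab:results}). In particular, the factor $\sqrt p$ disappears from the adaptivity and the query complexity, which answers the question in Table~1 of \citet{QDGF21}. Our algorithm is not \rep, and it cannot be: inequality \eqref{eq:source} is false for that algorithm (Proposition~\ref{prop:counter}).

The proof is simpler because the batch boundaries do not depend on $f$. We cut a random order into blocks at fixed positions, and test each point against the solution as it was at the start of its block. Suppose that $\ell$ is the last position at which a given point would pass its tests. Then at every position up to the start of the block of $\ell$, the point would pass and its true marginal value would be large. These are almost all of the first $\ell$ positions. This argument (Lemma~\ref{lem:stale}) is the whole analysis of the parallelization. It needs no sequence sub-routine, prefix search, stopping rule or progress measure, and the number of rounds can be read off the loop bounds. We also build just one solution, with no unconstrained maximization step. The proof of the main theorem assumes no outside result.

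The remaining ingredients are known. Decreasing thresholds are due to \citet{BV14}. Accepting points at random, and analyzing this with a lemma of \citet{BFNS14}, is due to \citet{FHK17}. Our accounting for $p$-systems is a level-set form of the one in \citet{Cui21} and \citet{Han21}, which builds on \citet{FNW78}. \citet{CK24} keep harmful points in an auxiliary set but drop them from the output, as we do. The closest precedent for the blocks is the work of \citet{DDLM24}, who use a fixed schedule of slowly growing sampling probabilities for set cover and hypergraph matching. Processing a random order prefix by prefix also appears in \citet{BFS12}. We are not aware of an earlier occurrence of Lemma~\ref{lem:stale}.

Section~\ref{sec:problem} gives the definitions and Section~\ref{sec:alg} the algorithm. Sections~\ref{sec:systems}--\ref{sec:oracle} state the results, and the appendix proves them. The main theorem needs only Appendices~\ref{app:notation} and~\ref{app:main}.

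\section{Problem Description}\label{sec:problem}

\paragraph{Submodularity.}
Let $V$ be a finite set of points. We write $S+e$ for $S\cup\{e\}$, and $f(e\mid S)$ for the marginal value $f(S+e)-f(S)$.
\begin{definition}
A function $f\colon2^V\to\mathbb R_{\ge0}$ is submodular if $f(e\mid A)\ge f(e\mid B)$ whenever $A\subseteq B\subseteq V$ and $e\notin B$.
\end{definition}

\paragraph{$p$-Systems.}
Let $\I\subseteq2^V$ be a non-empty family that is closed under taking subsets. Its members are called feasible. A base of $Y\subseteq V$ is an inclusion-wise maximal feasible subset of $Y$. Throughout, $p\ge1$.
\begin{definition}
The family $\I$ is a $p$-system if $|A|\le p|B|$ whenever $A$ and $B$ are bases of the same set.
\end{definition}
\begin{problem}\label{prob:main}
Maximize a submodular function $f\colon 2^V\to\mathbb R_{\ge0}$ over the feasible sets of a $p$-system.
\end{problem}

\paragraph{$p$-extendible Systems.}
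\citet{Mestre06} introduced the following subclass of the $p$-systems.
\begin{definition}
The family $\I$ is $p$-extendible if, whenever $A\subseteq B\in\I$ and $A+e\in\I$, there is a set $U\subseteq B\setminus A$ with $|U|\le p$ and $(B\setminus U)+e\in\I$.
\end{definition}

\paragraph{Adaptivity.}
We access $f$ through a value oracle, and $\I$ through an independence oracle that tests feasibility. A round consists of polynomially many value queries, all chosen before any of them is answered. As in \citet{QDGF21}, the adaptivity is the number of rounds and the query complexity is the number of value queries. Independence queries are counted separately.

\paragraph{Notation.}
We discard every point $e$ with $\{e\}\notin\I$, and assume that some point remains. We write $n=|V|$, $r$ for the largest size of a feasible set, and $\opt$ for a fixed optimal solution. Inside $\mathcal O(\cdot)$, $\log x$ means $\max\{1,\ln x\}$.

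\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} makes one \emph{pass} over $V$ for each \emph{threshold} $\delta_0,\dots,\delta_K$. Within a pass, the positions $i$ with $\gamma^j\le i<\gamma^{j+1}$ form a \emph{block}.

\begin{algorithm}[ht]
\caption{\block$(f,V,\I,\varepsilon,m)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\gamma\gets1+\varepsilon/4$; let $K\ge0$ be the least integer with $\gamma^{-K}\le\varepsilon p/(4r)$;
\STATE let $e^*$ maximize $f(\{e\})$; $M\gets f(\{e^*\})$; $S\gets\emptyset$; all points are unmarked;
\FOR{$k=0,\dots,K$}
 \STATE $\delta_k\gets M\gamma^{-k}$; draw a fresh uniformly random order $v_1,\dots,v_n$ of $V$;
 \FOR{$j=0,\dots,\lfloor\log_\gamma n\rfloor$}
  \STATE $X\gets\{v_i:\gamma^j\le i<\gamma^{j+1},\ v_i\text{ is unmarked},\ f(v_i\mid S)\ge\delta_k\}$;\label{line:test}
  \FOR{each $e\in X$, in order of position}
   \STATE \textbf{if} $S+e\in\I$ \textbf{then} mark $e$ and, with probability $1/m$, add $e$ to $S$;\label{line:mark}
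  \ENDFOR
 \ENDFOR
\ENDFOR
\STATE $\Omega\gets\{a_i: f(a_i\mid\{a_1,\dots,a_{i-1}\})>0\}$, where $a_1,a_2,\dots$ lists $S$ in order of addition;\label{line:prune}
\STATE \textbf{return} $\Omega^*$, the better of $\Omega$ and $\{e^*\}$;
\end{algorithmic}
\end{algorithm}

\paragraph{Blocks.}
Line~\ref{line:test} is one round, and line~\ref{line:mark} makes no value query. Feasibility is tested against the current solution, so the output is always feasible.

\paragraph{Marks and pruning.}
Marking gives each point at most one chance to enter $S$. The test in line~\ref{line:test} may be outdated by the time a point is added, so its true marginal value can be negative. Line~\ref{line:prune} leaves such points out of the output.

\paragraph{Parameters.}
The number $m$ need not be an integer. If $r$ is unknown, any upper bound on it, such as $n$, can replace it in the algorithm and in the results.

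\section{Analysis for $p$-Systems}\label{sec:systems}

The main theorem is the following guarantee for Problem~\ref{prob:main}.
\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ and $m\ge2$, the output of Algorithm~\ref{alg:main} satisfies
\[
f(\opt)\le(1+\varepsilon)\,m\left(\frac{p}{m-1}+1\right)\E[f(\Omega^*)].
\]
In particular, since $1+\varepsilon\le2$, it satisfies \eqref{eq:source}.
\end{theorem}
Appendix~\ref{app:main} contains the proof. The run time bounds hold on every execution and for every $m$.
\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:main} uses $\bigo{\frac1{\varepsilon^2}\log\frac r{p\varepsilon}\log n}$ rounds and $\bigo{\frac n\varepsilon\log\frac r{p\varepsilon}}$ value queries.
\end{lemma}
Optimizing over $m$ gives the ratio in Table~\ref{tab:results}.
\begin{lemma}\label{lem:specific}
For $m=1+\sqrt p$ we have $f(\opt)\le(1+\varepsilon)(1+\sqrt p)^2\,\E[f(\Omega^*)]$.
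\end{lemma}
Both lemmas are proved in Appendix~\ref{app:time}.

The next statement explains why Theorem~\ref{thm:main} concerns a new algorithm. \rep stops when its threshold falls below $\lambda$ times the best singleton value. Its pseudo-code sets $\lambda=\varepsilon(p+1)/m$, apparently a misprint for the value $\varepsilon(p+1)/r$ that its analysis uses.
\begin{proposition}\label{prop:counter}
With either value of $\lambda$, there is an instance on which \rep violates \eqref{eq:source}.
\end{proposition}
The instance is given in Appendix~\ref{app:counter}. No other result depends on it.

\section{Analysis for $p$-extendible Systems}\label{sec:ext}

Replacing one lemma in the proof of Theorem~\ref{thm:main} also gives the $(p+\mathcal O(1))$-approximation stated in Lemma~3 of \citet{QDGF21}. The run time is still that of Lemma~\ref{lem:time}.
\begin{lemma}\label{lem:ext}
If $\I$ is $p$-extendible and $m=p+1$, then $f(\opt)\le(1+\varepsilon)\frac{(p+1)^2}{p}\,\E[f(\Omega^*)]$.
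\end{lemma}
The proof, in Appendix~\ref{app:ext}, uses the exchange argument of \citet{FHK17}.

\section{Complexity of the Independence Queries}\label{sec:oracle}

As written, Algorithm~\ref{alg:main} makes at most $n$ independence queries per pass, one after another. They can instead be grouped into rounds, within the bounds stated in Lemma~4 of \citet{QDGF21}.
\begin{lemma}\label{lem:oracle}
Algorithm~\ref{alg:main} can be implemented, with the same output distribution, in an expected number $\bigo{\frac{\sqrt n}{\varepsilon^2}\log\frac r{p\varepsilon}\log n}$ of rounds of at most $n$ independence queries each.
\end{lemma}
Appendix~\ref{app:oracle} derives this from a theorem of \citet{KUW88}.

\section{Conclusion}

In a random order, threshold greedy needs to refresh its marginal values only $\mathcal O(\varepsilon^{-1}\log n)$ times per pass, at positions fixed in advance. Once this is known, the sequential analysis applies. It yields the guarantees stated by \citet{QDGF21}, with the ratio of the sequential algorithm of \citet{Cui21} and with no factor of $p$ in the run time.

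\begin{thebibliography}{99}\small

\bibitem[Badanidiyuru and Vondr\'ak(2014)]{BV14}
A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular functions. In \emph{Proc. of SODA}, 2014.

\bibitem[Balkanski et~al.(2019)]{BRS19}
E.~Balkanski, A.~Rubinstein, and Y.~Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. In \emph{Proc. of STOC}, 2019.

\bibitem[Balkanski and Singer(2018)]{BS18}
E.~Balkanski and Y.~Singer. The adaptive complexity of maximizing a submodular function. In \emph{Proc. of STOC}, 2018.

\bibitem[Blelloch et~al.(2012)]{BFS12}
G.~Blelloch, J.~Fineman, and J.~Shun. Greedy sequential maximal independent set and matching are parallel on average. In \emph{Proc. of SPAA}, 2012.

\bibitem[Buchbinder et~al.(2014)]{BFNS14}
N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz. Submodular maximization with cardinality constraints. In \emph{Proc. of SODA}, 2014.

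\bibitem[Chen and Kuhnle(2024)]{CK24}
Y.~Chen and A.~Kuhnle. Practical and parallelizable algorithms for non-monotone submodular maximization with size constraint. \emph{Journal of Artificial Intelligence Research}, 79:599--637, 2024.

\bibitem[Cui et~al.(2021)]{Cui21}
S.~Cui, K.~Han, T.~Zhu, J.~Tang, B.~Wu, and H.~Huang. Randomized algorithms for submodular function maximization with a $k$-system constraint. In \emph{Proc. of ICML}, pages 2222--2232, 2021.

\bibitem[Cui et~al.(2023)]{Cui23}
S.~Cui, K.~Han, J.~Tang, X.~Li, A.~Zhiyuli, and H.~Li. Practical parallel algorithms for non-monotone submodular maximization. arXiv:2308.10656, 2023.

\bibitem[Dhulipala et~al.(2024)]{DDLM24}
L.~Dhulipala, M.~Dinitz, J.~{\L}\k{a}cki, and S.~Mitrovi\'c. Parallel set cover and hypergraph matching via uniform random sampling. arXiv:2408.13362, 2024.

\bibitem[Feldman et~al.(2017)]{FHK17}
M.~Feldman, C.~Harshaw, and A.~Karbasi. Greed is good: Near-optimal submodular maximization via greedy optimization. In \emph{Proc. of COLT}, 2017.

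\bibitem[Fisher et~al.(1978)]{FNW78}
M.~Fisher, G.~Nemhauser, and L.~Wolsey. An analysis of approximations for maximizing submodular set functions II. \emph{Mathematical Programming Study}, 8:73--87, 1978.

\bibitem[Gupta et~al.(2010)]{GRST10}
A.~Gupta, A.~Roth, G.~Schoenebeck, and K.~Talwar. Constrained non-monotone submodular maximization: Offline and secretary algorithms. In \emph{Proc. of WINE}, 2010.

\bibitem[Han et~al.(2021)]{Han21}
K.~Han, S.~Cui, T.~Zhu, J.~Tang, B.~Wu, and H.~Huang. The power of randomization: Efficient and effective algorithms for constrained submodular maximization. arXiv:2106.07116, 2021.

\bibitem[Karp et~al.(1988)]{KUW88}
R.~Karp, E.~Upfal, and A.~Wigderson. The complexity of parallel search. \emph{Journal of Computer and System Sciences}, 36(2):225--253, 1988.

\bibitem[Mestre(2006)]{Mestre06}
J.~Mestre. Greedy in approximation algorithms. In \emph{Proc. of ESA}, 2006.

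\bibitem[Quinzan et~al.(2021)]{QDGF21}
F.~Quinzan, V.~Dosko\v{c}, A.~G\"obel, and T.~Friedrich. Adaptive sampling for fast constrained maximization of submodular functions. In \emph{Proc. of AISTATS}, 2021. arXiv:2102.06486.

\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\section{Notation}\label{app:notation}

In Appendices~\ref{app:notation}--\ref{app:ext}, $S$ is the solution after the last pass, and its earlier values are called the current solution. We attach three numbers to each point $e$:
\begin{itemize}
\item $w(e)$ is the threshold of the pass in which $e$ is marked;
\item $g(e)$ is the positive part of the marginal value of $e$ to the current solution when $e$ is marked;
\item $u(e)$ is the largest threshold that is at most $f(e\mid S)$, or $0$ if there is none.
\end{itemize}
If $e$ is never marked, then $w(e)=g(e)=0$. These numbers extend to sets by summation.

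The coin of a point is tossed at most once, after $w(e)$ and $g(e)$ are determined. Hence, for every point $e$ and every fixed set $A$,
\begin{equation}\label{eq:coin}
\Pr(e\in S)\le1/m,\qquad \E[w(A)]=m\,\E[w(A\cap S)],\qquad \E[g(A)]=m\,\E[g(A\cap S)].
\end{equation}
We also record one consequence of the definition of $u$.
\begin{itemize}
\item[$(*)$] If $u(e)>0$, then $e\notin S$, and at the end of the pass with threshold $u(e)$ the point $e$ is marked or cannot be feasibly added to the current solution.
\end{itemize}
Indeed, points of $S$ have $f(e\mid S)=0$. If $e$ is still unmarked when that pass reaches its block, then $e$ enters $X$ by submodularity, and only the feasibility test can prevent its marking.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminary Results}

We include the standard proof of the one known lemma that we need.
\begin{lemma}[\citealp{BFNS14}]\label{lem:sample}
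If a random set $A$ contains each point with probability at most $q$, then $\E[f(A\cup\opt)]\ge(1-q)f(\opt)$.
\end{lemma}
\begin{proof}
The function $h(Y)=f(Y\cup\opt)$ is non-negative and submodular. Number the points so that $q_i=\Pr(e_i\in A)$ is non-increasing, and put $V_i=\{e_1,\dots,e_i\}$ and $q_{n+1}=0$. Adding the points of $A$ in this order and using submodularity gives
\[
\E[h(A)]\ge h(\emptyset)+\sum_{i=1}^nq_i\,h(e_i\mid V_{i-1})
=(1-q_1)h(\emptyset)+\sum_{i=1}^n(q_i-q_{i+1})h(V_i)\ge(1-q)h(\emptyset).\qedhere
\]
\end{proof}

\subsection{Additional Lemmas}

The first lemma shows that outdated tests lose only a factor $\gamma$.
\begin{lemma}\label{lem:stale}
Every point $e$ satisfies $\E[w(e)]\le\gamma\,\E[g(e)]$.
\end{lemma}
\begin{proof}
We compare the contributions of a single pass, with threshold $\delta$, to the two expectations. Think of each point as having its own coin, tossed in advance. Condition on the earlier passes, on the coins of the other points, and on the relative order of the other points in this pass. We may assume that $e$ is still unmarked. Its position is uniform on $\{1,\dots,n\}$.

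What happens before position $i$ depends only on the points placed before position $i$. So there are fixed sets $S_1\subseteq\dots\subseteq S_n\subseteq V\setminus\{e\}$ such that the current solution just before position $i$ is $S_i$ whenever $e$ has position at least $i$. Let $b(i)>i/\gamma$ be the first position in the block of $i$. When placed at position $i$, the point $e$ is marked if and only if
\[
f(e\mid S_{b(i)})\ge\delta\qquad\text{and}\qquad S_i+e\in\I.
\]
Let $\ell$ be the last such position; if there is none, both contributions are zero. For $i\le b(\ell)$ we have $S_{b(i)}\subseteq S_i\subseteq S_{b(\ell)}\subseteq S_\ell$. By submodularity and closure under subsets, at each of these positions $e$ is marked and $g(e)\ge\delta$. Thus the pass contributes at most $\delta\ell/n$ to the expectation of $w(e)$, and at least $\delta\,b(\ell)/n\ge\delta\ell/(\gamma n)$ to that of $g(e)$.
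\end{proof}

The second lemma holds on every execution. It is the only place where we use the $p$-system property.
\begin{lemma}\label{lem:count}
We have $u(\opt)\le w(\opt\setminus S)+p\,w(S)-w(\opt\cap S)$.
\end{lemma}
\begin{proof}
For $t>0$, let $A_t=\{e\in S:w(e)\ge t\}$ be the solution built by the passes with threshold at least $t$, and let $D_t=\{o\in\opt:A_t+o\notin\I\}$. Then $A_t$ is a base of $A_t\cup D_t$. The feasible set $D_t\cup(\opt\cap A_t)$ extends to a base of the same set, so $|D_t|+|\opt\cap A_t|\le p|A_t|$. By $(*)$, a point $o\in\opt$ with $u(o)\ge t$ lies outside $S$, and has $w(o)\ge t$ or belongs to $D_t$. Therefore
\[
|\{o\in\opt:u(o)\ge t\}|\le|\{o\in\opt\setminus S:w(o)\ge t\}|+p|A_t|-|\opt\cap A_t|.
\]
Integrating over $t>0$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Telescoping in the order of addition gives $f(S)\le f(\emptyset)+g(S)\le f(\Omega)$. The second inequality holds because deleting $S\setminus\Omega$ can only increase the marginal values of the remaining points. With \eqref{eq:coin} and Lemma~\ref{lem:stale}, we obtain
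\begin{equation}\label{eq:value}
\E[w(S)]=\tfrac1m\E[w(V)]\le\tfrac\gamma m\E[g(V)]=\gamma\,\E[g(S)]\le\gamma\,\E[f(\Omega^*)].
\end{equation}
Put $c=p+m-2\ge p$. By Lemma~\ref{lem:count} and \eqref{eq:coin},
\begin{equation}\label{eq:charge}
\E[u(\opt)]\le p\,\E[w(S)]+(m-2)\,\E[w(\opt\cap S)]\le c\,\E[w(S)].
\end{equation}
No marginal value exceeds $M=\delta_0$, so $f(o\mid S)\le\gamma u(o)+\delta_K$ for every point $o$. Moreover, $r\delta_K\le\varepsilon pM/4\le\varepsilon cf(\Omega^*)/4$. Lemma~\ref{lem:sample}, submodularity, \eqref{eq:value} and \eqref{eq:charge} now give
\begin{equation}\label{eq:final}
\begin{aligned}
\left(1-\tfrac1m\right)f(\opt)\le\E[f(S\cup\opt)]
&\le\E[f(S)]+\gamma\,\E[u(\opt)]+r\delta_K\\
&\le\left(1+\gamma^2c+\tfrac\varepsilon4c\right)\E[f(\Omega^*)]\\
&\le(1+\varepsilon)(c+1)\,\E[f(\Omega^*)],
\end{aligned}
\end{equation}
where the last step uses $\gamma^2+\varepsilon/4\le1+\varepsilon$. Since $c+1=p+m-1$, multiplying by $m/(m-1)$ proves the theorem.
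\end{proof}

\section{Proof of Lemmas~\ref{lem:time} and~\ref{lem:specific}}\label{app:time}

\begin{proof}
There are $K+1=\mathcal O\bigl(\frac1\varepsilon\log\frac r{p\varepsilon}\bigr)$ passes. Each uses at most $1+\log_\gamma n=\mathcal O(\frac1\varepsilon\log n)$ rounds and $2n$ value queries: one per position and one per non-empty block. Finding $e^*$, computing $\Omega$ and evaluating $f(\Omega)$ take three more rounds and $\mathcal O(n)$ queries. This proves Lemma~\ref{lem:time}. For Lemma~\ref{lem:specific}, substitute $m=1+\sqrt p\ge2$ in Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of Lemma~\ref{lem:ext}}\label{app:ext}

\begin{proof}
It suffices to show that $\E[u(\opt)]\le p\,\E[w(S)]$, since \eqref{eq:final} then holds with $c=p$.

During the run we maintain a set $R\subseteq\opt$ of unmarked points whose union with the current solution is feasible. Initially $R=\opt$. When a point $e$ is marked, we update $R$ and record a charge.
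\begin{itemize}
\item If $e\in R$, delete $e$ from $R$. Charge $w(e)$ if $e$ is not added to the solution.
\item If $e\notin R$ and $e$ is added, use extendibility to restore feasibility by deleting at most $p$ points from $R$. Charge $p\,w(e)$.
\end{itemize}
Just before this step, every $o\in R$ is unmarked and can be feasibly added, so $u(o)\le w(e)$ by $(*)$. Also by $(*)$, $u$ vanishes on $S$ and on the final set $R$. Hence the total charge is at least $u(\opt)$.

The point $e$ is added with probability $1/(p+1)$. So, whether or not $e\in R$, the expected charge given the run up to its coin is $\frac p{p+1}w(e)$. By \eqref{eq:coin}, $\E[u(\opt)]\le\frac p{p+1}\E[w(V)]=p\,\E[w(S)]$.
\end{proof}

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

Consider the following way to extend a feasible set, in a family closed under subsets, from a pool of at most $n$ points. Delete from the pool the points that cannot be added, order the rest uniformly at random, move the longest feasible prefix into the set, and repeat. \citet{KUW88} prove that the pool is empty after $\mathcal O(\sqrt n)$ iterations in expectation. An iteration takes two rounds of at most $n$ independence queries.

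\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
A point of $X$ that line~\ref{line:mark} leaves unmarked can never be added later. We may therefore mark all of $X$ and toss all its coins at once. It remains to scan the points whose coins succeed, adding each one if feasible. Their order is uniformly random, so each point added is uniform among those of them that can still be added. The procedure above has the same property, and thus gives the same distribution. We run it once per block.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

We first recall \rep with the parameters of \eqref{eq:source}. It makes $m$ calls to the following routine. The threshold $\delta$ starts at the best singleton value $M$, is repeatedly multiplied by $1-\varepsilon$, and is used as long as $\delta\ge\lambda M$. A candidate is a point that can be feasibly added and has marginal value at least $\delta$. While the set $X$ of candidates is non-empty, the routine draws a random maximal feasible sequence from $X$, as in Appendix~\ref{app:oracle}. It then adds the shortest prefix after which fewer than $(1-\varepsilon)|X|$ candidates remain. The result $\Omega$ of a call is removed from the ground set, and a uniformly random subset $\Lambda\subseteq\Omega$ is drawn. The output is the best of these $2m$ sets.

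For $\varepsilon=1/2$, inequality \eqref{eq:source} allows a ratio of roughly $6p$. The instance below forces $8p$. Besides the factor $p$, it loses a factor $2$ to each of rounded thresholds, useless points and harmful points.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $\varepsilon=1/2$, $p=71$ and $m=7$, so that the factor in \eqref{eq:source} is $518$. Asymptotic notation refers to an integer $k\to\infty$.

\emph{The instance.} The ground set is the disjoint union of $T=\{t_1,\dots,t_m\}$, $P$, $Z$, and sets $G_j$ and $C_j$ for $j=1,\dots,m$, where
\[
|P|=pk,\qquad|Z|=k^3,\qquad|G_j|=k^3+k^2,\qquad|C_j|=k^2.
\]
Fix $B_j\subseteq C_j$ of size $k$, and let $C=\bigcup_jC_j$. A set $A$ is feasible if $|A\setminus C|\le k$ or $A\setminus C\subseteq P$. Every base of an infeasible set $Y$ consists of $Y\cap C$ and between $k$ and $pk$ further points. So this is a $p$-system, of rank $r=pk+mk^2$.

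Let $\tau$ be the power of two with $(p+1)/r\le\tau<2(p+1)/r$. Put $x_j=|(A\cap T)\setminus\{t_j\}|/m$ and $y_j=\max\{0,|A\cap B_j|-1\}$, and define
\begin{align*}
f(A)={}&2\min\{1,|A\cap T|\}+\left(2-\tfrac1k\right)|A\cap P|+\min\{1,|A\cap Z|\}\\
&+\sum_{j=1}^m\left[\left(1-\frac{x_j+y_j}k\right)|A\cap G_j|+\tau(1-x_j)|A\cap C_j|\right].
\end{align*}
This function is non-negative, as $x_j\le1$ and $y_j\le k-1$. It is submodular, because the subtracted products $x_j|A\cap G_j|$, $y_j|A\cap G_j|$ and $x_j|A\cap C_j|$ have non-decreasing marginal values. Note that $\tau|C|=\mathcal O(1)$, that every feasible set has value $\mathcal O(k)$, and that $f(\opt)\ge f(P)=(2-o(1))pk$.

\emph{The run.} If $\lambda=\varepsilon(p+1)/m$, then $\lambda>1$, no threshold is used, and the output has value $0$. So let $\lambda=\varepsilon(p+1)/r$. Each call uses the thresholds $2,1,\frac12,\dots,\tau$. At threshold $2$ it takes exactly one point $t_j$, with a new index $j$. For $i\ne j$, this pushes the marginal values in $G_i$ below $1$ and those in $C_i$ below $\tau$. The next two paragraphs show that the call takes no point of these sets. By induction, $G_j$ and $C_j$ are therefore intact when the call begins.

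At threshold $1$, the candidates are $G_j$ and what remains of $Z\cup P$. The sequence consists of $k-1$ uniformly random candidates. Until it ends, the unchosen points of $G_j$ remain candidates and number at least $|X|/2$, so the whole sequence is added. With probability $1-o(1)$ it misses $P$ (by a union bound) and contains $(\frac12+o(1))k$ points of $G_j$ (by Chebyshev's inequality). From now on only points of $C$ can be added.

Nothing more happens until the last threshold $\tau$, where $X=C_j$ and the sequence is a random order of $C_j$. The unchosen points of $C_j\setminus B_j$ remain candidates, so the first prefix added has more than $k^2/2-k$ points. By Chebyshev's inequality, with probability $1-o(1)$ it contains at least $(\frac12-o(1))k$ points of $B_j$.

Thus, with probability $1-o(1)$, all $m$ calls have
\[
f(\Omega)\le\left(\tfrac12+o(1)\right)|\Omega\cap G_j|+\mathcal O(1)=\left(\tfrac14+o(1)\right)k,
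\qquad
f(\Lambda)\le|\Lambda\cap G_j|+\mathcal O(1)=\left(\tfrac14+o(1)\right)k.
\]
The expected value of the output is then at most $(\frac14+o(1))k$. The ratio is at least $8p-o(1)=568-o(1)$, which exceeds $518$ for large $k$.
\end{proof}

\end{document}
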